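\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\zero}{{\mathbf{0}}}
\newcommand{\ca}{{\cal A}}
\newcommand{\cd}{{\cal D}}
\newcommand{\cf}{{\cal F}}
\newcommand{\ch}{{\cal H}}
\newcommand{\cn}{{\cal N}}
\newcommand{\ct}{{\cal T}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\sph}{{\mathbb S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\err}{\mathrm{err}}
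\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{The Volume Hypothesis in Neural Networks with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The volume hypothesis proposes that neural networks generalize because training acts like drawing a random network and conditioning on it fitting the data. The known counterexamples for neural networks involve particular architectures and priors, and leave open whether a better prior would rescue the hypothesis. We answer this question for binary classification, using a mixture of two Gaussians normalized to the unit sphere in $\reals^d$, which gradient descent learns from a constant number of examples. First, the law of the trained classifier is at total variation distance close to $1$ from the posterior of \emph{every} prior. Second, the posterior of \emph{every rotation-invariant} prior stays at chance level until the sample size reaches $\sqrt d$, up to logarithmic factors, and this is tight. The latter result covers networks of every depth, width and activation with a Gaussian first layer, and we show that it is false without the symmetry. On the positive side, when the input distribution is known in advance, every learning algorithm is matched within a factor of $2$ by a single prior, simultaneously on all targets in a given VC class.
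\end{abstract}

\section{Introduction}

An overparameterized neural network can fit its training set in many ways, and it is a central open question why the fit found in practice tends to generalize. One explanation gives the credit to the optimizer. A competing explanation, known as the \emph{volume hypothesis}, holds that the optimizer hardly matters: most of the networks that fit the data already generalize, and gradient descent merely returns a typical one \citep{valle2019,mingard2021,chiang2023}.

To give a meaning to ``most'', one fixes a prior $P$ over networks and considers the \emph{Guess \& Check} algorithm, which draws from $P$ until it finds a network with zero training error. Its output is a sample from the Bayesian posterior. The strong form of the hypothesis says that the trained classifier has approximately the same law as this output. The weak form says only that the two have comparable test errors. Both forms have support. In linear regression with Gaussian initialization, gradient descent samples exactly from the posterior \citep{matthews2017}. For deep classifiers, \cite{mingard2021} found a close empirical agreement between the two laws, and \cite{buzaglo2024} proved that Guess \& Check generalizes when the labels come from a narrow teacher.

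Refuting the hypothesis is harder than it may seem, since a gap between gradient descent and one posterior may only mean that the prior was badly chosen. Indeed, \cite{alexander2025} proved that in matrix factorization Guess \& Check deteriorates as the width grows, but improves as the depth grows. One could also change the activation, the scales of the layers, or the dependence between the weights. This leaves the following question: \emph{is there any prior for which the volume hypothesis holds?}

In this paper, we answer this question for both forms of the hypothesis, in binary classification. All of our negative results hold for one standard task, a mixture of two Gaussians whose inputs are normalized to the unit sphere in $\reals^d$. Our results are the following:
\begin{itemize}
\item As a warm up, we verify that gradient descent learns this task from a constant number of examples. For depth-$2$ ReLU networks with a trained first layer, this holds for every initialization scale and step size, at all sufficiently late iterations. For smooth networks of any depth with all layers trained, it holds early in training from a small first layer, when the training error is already zero.

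\item We show that the strong form fails for \emph{every} prior. The expected total variation distance between the trained classifier and the posterior is close to $1$, even if the prior ranges over arbitrary functions and depends on the data distribution and the sample size (Theorem~\ref{thm:law}).

\item Our main result is that the weak form fails for every prior that shares the rotation symmetry of the training algorithm. With up to $c\sqrt d/\log^{3/2} d$ examples, Guess \& Check has test error $\frac12-o(1)$ under \emph{every rotation-invariant} prior (Theorem~\ref{thm:main}). In particular, no choice of depth, width or activation helps if the first layer is Gaussian. The threshold is tight up to logarithmic factors. The symmetry cannot be dropped: we construct an asymmetric prior that learns from constantly many examples, and prove that any such prior needs $\exp(\Omega(d/\log d))$ guesses.

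\item On the positive side, the weak form is true when the input distribution is fixed in advance. For every learning algorithm, sample size and VC class of targets, there is one prior for which Guess \& Check has at most twice the error of the algorithm on each target, up to an arbitrarily small additive term. This prior can be given the symmetries shared by the algorithm and the input distribution (Theorem~\ref{thm:positive}).
\end{itemize}

Together, the last two results locate the advantage of gradient descent. If the inputs are uniform on the sphere, then some rotation-invariant volume explains its test error up to a factor of $2$. If the positions of the inputs carry information about the target, then gradient descent can use this information to an extent that no rotation-invariant volume can.

We note two limits on the scope of Theorem~\ref{thm:main}. It concerns checks that look at the predicted labels, and not at real-valued margins. Also, priors with convolutional or uniformly distributed first-layer weights are not rotation invariant. For such checks and priors, our lower bound on the test error requires a bound on the number of guesses (Proposition~\ref{prop:guesses}).

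\subsection*{Related Work}

The view of training as approximate posterior sampling was put forward by \cite{valle2019} and tested by \cite{mingard2021}. \cite{chiang2023} and \cite{peleg2024} compared gradient descent with Guess \& Check experimentally, and reached different conclusions. Generalization guarantees for random interpolating networks appear in \cite{buzaglo2024} (see also \cite{madhow2026}). Random interpolating linear classifiers were studied by \cite{theisen2021} and \cite{chen2026}.

The closest work to ours is \cite{alexander2025}, which separates gradient descent from Guess \& Check in wide matrix factorization, for a family of standard weight distributions. \cite{lee2019} observed that training all layers of a wide network does not produce the posterior of its initialization. \cite{burla2026} constructed convex problems in which every empirical risk minimizer overfits, so that Guess \& Check fails, as does gradient descent when run for long. In our task, gradient descent interpolates and generalizes. To our knowledge, no earlier separation for neural networks holds simultaneously for all depths and widths, let alone for all invariant priors over arbitrary functions.

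That gradient methods learn high-dimensional mixtures is well known \citep{chatterji2021,frei2022}, and our short proof uses the orthogonal separability condition of \cite{phuong2021}. \cite{feldman2025} proved that learning similar Gaussian tasks from few examples requires memorizing many bits of the sample. Proposition~\ref{prop:guesses} is a simple statement of this kind. Such bounds do not imply Theorem~\ref{thm:main}, since conditioning on a rare event can reveal any number of bits. \cite{vardi2021} ruled out implicit regularizers by comparing training sets that share zero-loss solutions but lead to different outputs (see also \cite{dauber2020}). The proof of Theorem~\ref{thm:law} uses a probabilistic version of this device.

The geometric part of our proof follows the harmonic-analysis method of \cite{klartag2011} for sections of subsets of the sphere. Related density theorems for point configurations are given by \cite{guruswami2025}. We need a version in which the number of points grows with $d$ and the sets may be very small, and we prove it in full. Finally, \cite{haussler1994} showed that posterior sampling is within a factor of $2$ of optimal \emph{on average over the prior}. Theorem~\ref{thm:positive} turns this into a guarantee for each target, in the spirit of the complete class theorems of \cite{wald1950}.

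\section{Preliminaries}

\textbf{Notations.}
We write $\sph^{d-1}$ for the unit sphere in $\reals^d$, $\nu$ for the uniform probability measure on a sphere, and $O(d)$ for the orthogonal group. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $d$ is always larger than a suitable absolute constant. We do not optimize constants. A \emph{classifier} is a Borel function $f:\sph^{d-1}\to\{\pm1\}$, and a network $N$ defines the classifier $\sign(N)$, with $\sign(0)=-1$. A classifier \emph{fits} a sample $S=((\bx_i,y_i))_{i=1}^n$ if $f(\bx_i)=y_i$ for all $i$. For a randomized learner $\ca$, we denote by $\err_n(\ca,\cd)$ the probability that its output on $S\sim\cd^n$ misclassifies a fresh example from $\cd$.

\textbf{Priors and Guess \& Check.}
A \emph{prior} $P$ is a random classifier $f_\omega$, jointly measurable in $(\omega,\bx)$. The \emph{posterior} $P_S$ is $P$ conditioned on fitting $S$. If this event has probability zero, we let $P_S$ be a constant classifier with a random sign. We write $\err_n(P,\cd)$ for the error of the learner that samples from $P_S$.

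For a closed subgroup $\Gamma\subseteq O(d)$, a prior is \emph{$\Gamma$-invariant} if $f$ and $f\circ U$ have the same finite-dimensional distributions for every $U\in\Gamma$. If $\Gamma=O(d)$, we call it \emph{rotation invariant}. For example, $f(\bx)=g(W\bx)$ is rotation invariant whenever $W$ has i.i.d.\ centered Gaussian entries and $g$ is any random function independent of $W$. So is any prior on a fully-connected network whose density depends on the first layer $W$ only through $WW^\top$, and any mixture of such priors over different architectures.

\textbf{The task.}
For $\bmu\in\reals^d$, let $\cd_\bmu$ be the law of $(\bx,y)$, where
\[
y\sim\mathrm{Unif}\{\pm1\},\qquad \bxi\sim\cn(\zero,I_d),\qquad \bz=y\bmu+\bxi,\qquad \bx=\bz/\norm{\bz}~,
\]
and $y,\bxi$ are independent. Throughout the paper,
\[
\gamma:=40\sqrt{\frac{\log d}{d}}~,
\]
and unless stated otherwise $\bmu$ is an arbitrary vector with $\norm{\bmu}^2=\gamma d$. A sequence of examples is \emph{regular} if $\gamma/2\le y_iy_j\inner{\bx_i,\bx_j}\le2\gamma$ for all $i\ne j$.

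\begin{lemma}
\label{lem:regular}
If $0.9\gamma d\le\norm{\bmu}^2\le1.1\gamma d$, then a sequence of at most $d$ independent examples from $\cd_\bmu$ is regular with probability at least $1-d^{-4}$.
\end{lemma}
\begin{proof}
For two examples, write $y\bz=\bmu+\bxi$ and $y'\bz'=\bmu+\bxi'$, with independent standard Gaussians $\bxi,\bxi'$. Except with probability $e^{-cd}$, both squared norms lie in $[0.9d,1.1d]$. The inner product equals $\norm{\bmu}^2+\inner{\bmu,\bxi}+\inner{\bmu+\bxi,\bxi'}$. The second term is a centered Gaussian of variance at most $1.1d$, and so is the third, given any $\bxi$ that obeys the norm bound. Each exceeds $0.1\gamma d$ in absolute value with probability at most $2e^{-\gamma^2d/220}\le2d^{-7}$. Outside these events the normalized inner product lies in $[\frac{0.7}{1.1}\gamma,\frac{1.3}{0.9}\gamma]$. Now take a union bound over the pairs.
\end{proof}

\section{Warm up -- gradient descent learns from constantly many examples}
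\label{sec:gd}

We say that a classifier $f$ is \emph{aligned} with $S$ if $f(\bx)=y$ for every $(\bx,y)\in\sph^{d-1}\times\{\pm1\}$ such that
\begin{equation}
\label{eq:aligned}
yy_i\inner{\bx,\bx_i}\ge\gamma/2\quad\text{for all }i\le n~.
\end{equation}
A learner is \emph{$\delta$-aligned} if its output on $S\sim\cd_\bmu^n$ is aligned with $S$ with probability at least $1-\delta$. This is the only property of gradient descent that our negative results use.

\begin{theorem}
\label{thm:gd}
Let $1\le n<d$. Consider $T\ge1$ steps of gradient descent with step size $\eta>0$ on the loss $\frac1n\sum_i\log(1+e^{-y_iN(\bx_i)})$, where the first layer is initialized with i.i.d.\ $\cn(0,\sigma^2)$ entries, $\sigma>0$.
\begin{enumerate}
\item Let $N(\bx)=\sum_{j=1}^{2k}a_j\max\{0,\inner{\bw_j,\bx}\}$, where the $a_j$ are fixed, $k$ of them at $1$ and $k$ at $-1$. For all $\sigma$ and $\eta$ there is $T_0$ such that for every $T\ge T_0$, gradient descent is $\delta$-aligned with $\delta=2^{1-n}+2^{1-k}+2d^{-4}$. If $\sigma$ is small enough, then $T_0=1$.
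\item Let $N(\bx)=W_L\phi(W_{L-1}\cdots\phi(W_1\bx))$ have any depth $L\ge2$ and any widths, where $\phi$ is continuously differentiable, $\phi(0)=0$ and $\phi'(0)\neq0$ (e.g., tanh or GELU). All layers are trained, and $W_2,\ldots,W_L$ are initialized with independent Gaussian entries of fixed positive variances. For every $\delta>0$ there is $H_0>0$ such that gradient descent is $\delta$-aligned whenever $\eta T\le H_0$ and $\sigma\le(\eta T)^2$.
\end{enumerate}
Moreover, every $\delta$-aligned learner $\ca$ fits $S$ with probability at least $1-\delta-d^{-4}$, and $\err_n(\ca,\cd_\bmu)\le\delta+d^{-4}$.
\end{theorem}
\begin{proof}[Proof sketch (for complete proof see Appendix~\ref{app:gd})]
In the first case, each step adds to $\bw_j$ a nonnegative combination of the vectors $a_jy_i\bx_i$. At a point satisfying Eq.~\ref{eq:aligned}, this raises the inputs of the neurons with $a_j=y$ and lowers the inputs of the others, until the initialization is overwhelmed. In the second case, the network is close to a positive multiple of $\bx\mapsto\inner{\sum_iy_i\bx_i,\bx}$.
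\end{proof}

For example, ten training examples and twenty ReLU neurons give test error below $1\%$ in every sufficiently high dimension.

\section{The trained classifier is not a posterior sample for any prior}
\label{sec:law}

Let $\ca(S)$ denote the law of the classifier returned on $S$. We compare it with $P_S$ in function space, where $\tv$ is the largest difference in the probability of an event that depends on finitely many predicted labels. A lower bound in this distance implies the same bound in parameter space.

\begin{theorem}
\label{thm:law}
Let $\ca$ be $\delta$-aligned. For every prior $P$, which may depend on $\ca$, $\bmu$ and $n$,
\[
\E_{S\sim\cd_\bmu^n}\,\tv(\ca(S),P_S)\ge1-\delta-9n\gamma~.
\]
\end{theorem}

The idea is that networks trained on independent samples fit each other's data, and yet can be told apart. A posterior must weigh them in the same proportions whichever of the samples it sees, whereas gradient descent always returns its own.

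\begin{proof}
We may assume that $9n\gamma\le1$. Let $M=\lfloor1/(4n\gamma)\rfloor$, so $M\ge2$ and $1/M\le8n\gamma$. Draw independent samples $S_1,\ldots,S_M\sim\cd_\bmu^n$. By Lemma~\ref{lem:regular}, their concatenation is regular with probability at least $1-d^{-4}$. Suppose that it is. Let $\epsilon_{jl}=1$ if $j=l$ and $\epsilon_{jl}=-1$ otherwise, and define
\[
\bv_j=\sum_{l=1}^M\epsilon_{jl}\sum_{(\bx,y)\in S_l}y\bx~,\qquad \bu_j=\bv_j/\norm{\bv_j}~.
\]
For $(\bx,y)\in S_l$ we have $\epsilon_{jl}y\inner{\bx,\bv_j}\ge1-2\gamma Mn\ge\frac12$. Since $\norm{\bv_j}\le Mn\le1/(4\gamma)$, the pair $(\bu_j,\epsilon_{jl})$ satisfies Eq.~\ref{eq:aligned} with respect to $S_l$. By regularity, so does every example in every one of the $M$ samples. Hence, every classifier aligned with $S_l$ belongs to
\[
E_l=\{f: f\text{ fits }S_1,\ldots,S_M,\text{ and }f(\bu_j)=\epsilon_{jl}\text{ for all }j\}~.
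\]
The sets $E_l$ are disjoint, contain no constant classifier, and consist of classifiers that fit all of the samples. Thus $P_{S_l}(E_l)\le P(E_l)/\sum_jP(E_j)$, where $0/0=0$, and so $\sum_lP_{S_l}(E_l)\le1$. It follows that
\[
\frac1M\sum_{l=1}^M\tv(\ca(S_l),P_{S_l})\ge\frac1M\sum_{l=1}^M\Pr_{f\sim\ca(S_l)}[f\text{ is aligned with }S_l]-\frac1M~.
\]
Taking expectations gives the lower bound $1-\delta-d^{-4}-8n\gamma$, and $d^{-4}\le n\gamma$.
\end{proof}

\section{No rotation-invariant prior generalizes like gradient descent}
\label{sec:main}

Theorem~\ref{thm:law} says nothing about the test error of the posterior, and a prior that knows $\bmu$ can of course have a small one. Gradient descent has no such knowledge, as it treats all directions of the input space alike. We now impose the same requirement on the prior, and nothing else.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that for every $1\le n\le c\sqrt d/\log^{3/2}d$ and every rotation-invariant prior $P$,
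\[
\err_n(P,\cd_\bmu)\ge\frac12-C\sqrt{n\gamma}~.
\]
In particular, the error is at least $\frac12-O(1/\sqrt{\log d})$.
\end{theorem}

An invariant prior is a mixture of \emph{orbits}, namely, of priors of the form $g\circ U$ with a fixed classifier $g$ and a Haar-distributed $U\in O(d)$. Conditioning on the sample can change the weights of the orbits by arbitrarily large factors. We therefore prove that a typical sample defeats all orbits at once. We first show that within an orbit, fitting the sample is not too rare unless $g$ is almost constant. Then, we show that an event which is not too rare has little effect on the test error.

\subsection{Every label pattern has substantial volume}

\begin{lemma}
\label{lem:patterns}
Let $0<\alpha\le\frac12$ and $t\ge d^{-1/2}$ satisfy $t\cdot\max\{n\log(2n),\log(1/\alpha)\}\le10^{-4}$. Let $\bx_1,\ldots,\bx_n\in\sph^{d-1}$ satisfy $|\inner{\bx_i,\bx_j}|\le t$ for $i\ne j$, and let $A_1,\ldots,A_n\subseteq\sph^{d-1}$ be Borel sets of measure at least $\alpha$. Then, for a Haar-distributed $U\in O(d)$,
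\[
\Pr[U\bx_i\in A_i\text{ for all }i]\ge\alpha^{3n}~.
\]
\end{lemma}
\begin{proof}[Proof sketch (for complete proof see Appendix~\ref{app:patterns})]
We reveal the points $U\bx_1,U\bx_2,\ldots$ one at a time. Each revealed point confines every later point to a slice of the sphere on which it previously ranged. An expansion in spherical harmonics shows that a random slice retains all but an $O(t\log(n/\alpha))$ fraction of the density of a set, except with a probability that is small even compared with $\alpha^2/n$. Hence, at every step we can place the current point in its set while keeping all later densities above $\alpha^2$.
\end{proof}

Some lower bound on $\alpha$ is necessary here, since a small cap contains no nearly orthogonal pair.

\subsection{Fitting the sample barely changes the test error}

For a Borel set $A\subseteq\sph^{d-1}$ and $\bv\in\reals^d$, define
\[
p_A(\bv)=\Pr_{\bxi\sim\cn(\zero,I_d)}\left[\frac{\bv+\bxi}{\norm{\bv+\bxi}}\in A\right]~.
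\]
The next lemma expresses the test error through $p_A$, and the one after it controls the effect of conditioning. Both are proved in Appendix~\ref{app:main}.

\begin{lemma}
\label{lem:center}
Draw the center as $\bmu\sim\cn(\zero,\gamma I_d)$, and let $Z=((\bz_i,y_i))_{i=1}^n$ be the sample before normalization.
\begin{enumerate}
\item Let $\bmu'=\sqrt{\gamma d}\,\bmu/\norm{\bmu}$. For every learner, $\E|\err_n(\ca,\cd_\bmu)-\err_n(\ca,\cd_{\bmu'})|\le\sqrt{n\gamma}$.
\item There is a function $\bmm$ of $Z$, with law $\cn(\zero,\kappa^2I_d)$ for some $\kappa^2\le n\gamma^2$, such that the following holds. Given $Z$, a classifier that equals $1$ exactly on $A$ errs on a fresh example with probability
\[
\tfrac12-\tfrac12\left(p_A(\bmm)-p_A(-\bmm)\right)~.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:conditioning}
Let $\nu(A)=\alpha\in(0,\frac12]$, and let $\bv$ be uniform on the sphere of radius $r$ in $\reals^d$. If $E$ is an event on the same probability space with $\Pr[E]\ge\alpha^K$ for some $K\ge1$, then
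\[
\E\big[\,|p_A(\bv)-p_A(-\bv)|\;\big|\;E\,\big]\le Cr\sqrt{K/d}~.
\]
\end{lemma}

The point of Lemma~\ref{lem:conditioning} is that its conclusion does not depend on $\alpha$. A classifier that rarely predicts one of the labels allows a rarer event $E$, but its test error is harder to move by the same factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The probability that a sample from $P_S$ errs on $(\bx,y)$ is determined by the labels and by the law of $(f(\bx_1),\ldots,f(\bx_n),f(\bx))$ under $P$. Invariance therefore has two consequences. First, $\err_n(P,\cd_\bmu)$ depends on $\bmu$ only through its norm. By Lemma~\ref{lem:center}(1), it then suffices to show that the average error for $\bmu\sim\cn(\zero,\gamma I_d)$ is at least $\frac12-Cn\gamma$. Second, we may replace $P$ by the prior $g\circ U$, where $g\sim P$ and $U\in O(d)$ is Haar distributed and independent of $g$.

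By Lemma~\ref{lem:regular} and the concentration of Gaussian norms, with probability at least $1-2d^{-4}$ the sample is regular and $\norm{\bmm}^2\le2n\gamma^2d$. Fix such a $Z$. If the prior fits $S$ with probability zero, then the error is $\frac12$. Otherwise, under the posterior and given $g$, the matrix $U$ is Haar distributed conditioned on the event
\[
E=\{g(U\bx_i)=y_i\text{ for all }i\}~,
\]
which has positive probability for almost every $g$ drawn from the posterior. Fix such a $g$. Let $A$ be whichever of $g^{-1}(1)$ and $g^{-1}(-1)$ has smaller measure, and let $\alpha=\nu(A)$. By Lemma~\ref{lem:center}(2) and the rotation invariance of $\bxi$, the error of $g\circ U$ given $Z$ differs from $\frac12$ by $\frac12|p_A(U\bmm)-p_A(-U\bmm)|$. We claim that
\begin{equation}
\label{eq:orbit}
\E\big[\,|p_A(U\bmm)-p_A(-U\bmm)|\;\big|\;E\,\big]\le Cn\gamma~.
\end{equation}

Suppose first that $\alpha\le e^{-4n\gamma^2d}$. For every $\bv$ with $\norm{\bv}=\norm{\bmm}$, the Cauchy--Schwarz inequality gives
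\[
p_A(\bv)=\E\left[1_A(\bxi/\norm{\bxi})\,e^{\inner{\bv,\bxi}-\norm{\bv}^2/2}\right]\le\sqrt\alpha\,e^{\norm{\bv}^2/2}\le e^{-n\gamma^2d}\le\gamma~,
\]
so Eq.~\ref{eq:orbit} holds however rare $E$ is.

Suppose now that $\alpha>e^{-4n\gamma^2d}$, and let $t=2\gamma$. Since $\gamma^2d=1600\log d$,
\[
t\cdot\max\{n\log(2n),\log(1/\alpha)\}\le12800\,n\gamma\log d\le10^{-4}~,
\]
provided that the constant $c$ in the theorem is small enough. Both level sets of $g$ have measure at least $\alpha$, so Lemma~\ref{lem:patterns} gives $\Pr[E]\ge\alpha^{3n}$. Now Eq.~\ref{eq:orbit} follows from Lemma~\ref{lem:conditioning} with $\bv=U\bmm$, $r\le\gamma\sqrt{2nd}$ and $K=3n$.

The constant in Eq.~\ref{eq:orbit} does not depend on $g$. Averaging over the posterior law of $g$, and then over $Z$, shows that the error is at least $\frac12-Cn\gamma-2d^{-4}$, as required.
\end{proof}

\begin{remark}[Other likelihoods]
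The proof of Eq.~\ref{eq:orbit} applies unchanged to the event $\{g(U\bx_i)=b_i\text{ for all }i\}$ for any $b\in\{\pm1\}^n$. By conditioning on this pattern, Theorem~\ref{thm:main} extends to every rule that accepts a guess with a probability determined by $(y_if(\bx_i))_{i=1}^n$. This includes checks that tolerate some training errors, and Gibbs posteriors for the zero-one loss at any temperature.
\end{remark}

\subsection{The bound is tight, and the symmetry is necessary}

The following proposition shows that $O(\sqrt{d\log d})$ examples suffice for any fixed error. Thus, the sample complexity of the best rotation-invariant prior is $\sqrt d$ up to logarithmic factors. The proof is a standard PAC-Bayes argument \citep{mcallester1999}, and appears in Appendix~\ref{app:tight}.

\begin{proposition}
\label{prop:tight}
Let $P$ be the law of $\bx\mapsto\sign\inner{\bw,\bx}$ for $\bw\sim\cn(\zero,I_d)$. For $n\le d$, we have $\err_n(P,\cd_\bmu)\le C\log(2n)/(n\gamma)$.
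\end{proposition}

One might expect Theorem~\ref{thm:main} to hold for every prior that does not depend on $\bmu$. This is false, because an asymmetric prior can force the posterior to copy a training example.

\begin{proposition}
\label{prop:asymmetric}
There is a prior $P$ such that $\err_n(P,\cd_\bmu)\le\frac1{n+1}+2^{-n}+\frac2d$ for every $n<d$ and every $\bmu$ with $\norm{\bmu}^2=\gamma d$.
\end{proposition}
\begin{proof}
Partition the sphere into finitely many Borel cells $Q_1,Q_2,\ldots$ of diameter at most $\gamma/4$, and pick $\bv_j\in Q_j$. Let $f_j$ equal $-1$ on $Q_1\cup\cdots\cup Q_{j-1}$ and $\sign\inner{\bv_j,\cdot}$ elsewhere. Give $f_j$ prior mass proportional to $d^j$.

Except with probability $2^{-n}+d^{-4}$, the sample contains a positive example and is regular together with the test example. In this case, let $Q_J$ be the first cell that contains a positive training input. As $\bv_J$ is within $\gamma/4$ of this input, $\sign\inner{\bv_J,\cdot}$ is correct on all $n+1$ examples. Hence $f_J$ fits $S$, while no $f_j$ with $j>J$ does, and so the posterior selects the index $J$ with probability at least $1-1/d$. The classifier $f_J$ errs on the test example only if this example is positive and lies in a strictly earlier cell than all other positive examples. At most one of the $n+1$ exchangeable examples has this property.
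\end{proof}

Such a prior is necessarily very expensive to use, even if the check may inspect margins, losses or weights.

\begin{proposition}
\label{prop:guesses}
Let $\ca$ draw $G$ guesses from an arbitrary prior, and return one of them according to an arbitrary rule that sees the sample. If $\bmu$ is uniform on the sphere of radius $\sqrt{\gamma d}$, then
\[
\E_\bmu\,\err_n(\ca,\cd_\bmu)\ge\frac12-\sqrt{n\gamma}-\gamma\sqrt{2n\log G}~.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:center}(1), we may pass to a Gaussian center at a cost of $\sqrt{n\gamma}$. The guesses are independent of $\bmm$, so we condition on them. For every $A$, the function $p_A$ is a Gaussian smoothing of an indicator, and is $1$-Lipschitz. Hence $\frac12(p_A(\bmm)-p_A(-\bmm))$ is an odd $1$-Lipschitz function of $\bmm\sim\cn(\zero,\kappa^2I_d)$. By Gaussian concentration, it is centered and subgaussian with variance proxy $\kappa^2\le n\gamma^2$. The maximum of $G$ such variables has expectation at most $\kappa\sqrt{2\log G}$, and we conclude by Lemma~\ref{lem:center}(2).
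\end{proof}

Thus, for $n\gamma\le1/64$, an average error of $1/4$ requires $\exp(\Omega(d/(n\log d)))$ guesses.

\section{For a known input distribution, some prior is within a factor of $2$}
\label{sec:positive}

Under $\cd_\bmu$, the law of the inputs changes with the target. We now show that some such dependence is unavoidable in Theorem~\ref{thm:main}. Fix a distribution $\rho$ on $\sph^{d-1}$, and write $\err_n(\cdot,h)$ for the error on examples $(\bx,h(\bx))$ with $\bx\sim\rho$. We consider classes of targets that are totally bounded under the distance $\rho(h\neq h')$. Every class of finite VC dimension has this property, and in particular so does the class of all ReLU networks with a given architecture.

\begin{theorem}
\label{thm:positive}
Let $\Gamma$ be a closed subgroup of $O(d)$ that preserves $\rho$, and let $\ch$ be a totally bounded class of classifiers. For every learner $\ca$, every $n$ and every $\epsilon>0$, there is a $\Gamma$-invariant prior $P$ such that
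\[
\err_n(P,h)\le2\,\E_U\,\err_n(\ca,h\circ U)+\epsilon\qquad\text{for all }h\in\ch~,
\]
where $U$ is Haar distributed in $\Gamma$.
\end{theorem}
\begin{proof}
Let $\delta=\min\{\epsilon/7,1/2\}$, and let $h_1,\ldots,h_K\in\ch$ be a net of radius $\delta/(n+1)$. Replacing a target by its nearest point in the net changes the error of any learner by at most $\delta$, also after composing both with $U$. Put $e_k=\E_U\err_n(\ca,h_k\circ U)$. It suffices to find a prior with $\err_n(P,h_k)\le2e_k+4\delta$ for all $k$.

For a strictly positive probability vector $\pi\in\reals^K$, let $P^\pi$ be the law of $h_k\circ U$, where $k\sim\pi$ is independent of $U$. This prior is $\Gamma$-invariant. Let $R_k(\pi)=\err_n(P^\pi,h_k)$. By invariance, $R_k(\pi)$ is also the error on $h_k\circ V$ for every $V\in\Gamma$. For fixed training and test examples, the probability of an error is a ratio of two linear functions of $\pi$, and whether the denominator vanishes does not depend on $\pi$. Hence $R_k$ is continuous, by dominated convergence.

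Now draw the target itself from $P^\pi$, and let $q$ be the conditional probability that the test label is $1$, given the sample and the test input. Posterior sampling errs with conditional probability $2q(1-q)$, and every learner errs with conditional probability at least $\min\{q,1-q\}$. As in \cite{haussler1994}, it follows that
\begin{equation}
\label{eq:average}
\sum_k\pi_k\left(R_k(\pi)-2e_k\right)\le0~.
\end{equation}

For $\lambda$ in the closed probability simplex, define $\pi(\lambda)_k=(1-\delta)\lambda_k+\delta/K$ and $D_k(\lambda)=R_k(\pi(\lambda))-2e_k$. Since $D_k\ge-2$, Eq.~\ref{eq:average} gives $\sum_k\lambda_kD_k(\lambda)\le2\delta/(1-\delta)\le4\delta$. Thus, every $\lambda$ lies in the closed set $F_k=\{D_k\le4\delta\}$ for some $k$ with $\lambda_k>0$. The lemma of \cite{kkm1929} states that closed subsets $F_1,\ldots,F_K$ of the simplex with this property have a common point $\lambda^*$. The prior $P^{\pi(\lambda^*)}$ is as required.
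\end{proof}

\begin{remark}
With $\Gamma=\{I\}$, the theorem applies to every input distribution. With $\Gamma=O(d)$ and $\rho=\nu$, gradient descent on a fully-connected network with a Gaussian first layer satisfies $\err_n(\ca,h\circ U)=\err_n(\ca,h)$. So for uniform inputs, a single rotation-invariant prior has error at most $2\,\err_n(\ca,h)+\epsilon$ on every $h\in\ch$. This prior may depend on $n$, and it need not resemble the initialization.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:gd}}
\label{app:gd}

If the sample together with the test example is regular, then all $n+1$ examples satisfy Eq.~\ref{eq:aligned}. The last assertion of the theorem thus follows from Lemma~\ref{lem:regular}.

\subsection{Proof of part (1)}

Let $B=4k\sigma\sqrt d$. Consider the event that $S$ is regular, that $\sum_j\norm{\bw_j(0)}\le B$, and that for each $y\in\{\pm1\}$ there are $i,j$ with $y_i=a_j=y$ and $\inner{\bw_j(0),\bx_i}>0$. The first condition fails with probability at most $d^{-4}$. The second fails with probability at most $e^{-kd}\le d^{-4}$, by Gaussian concentration. The third fails with probability at most $2(2^{-n}+2^{-k})$. We show that on this event the output is aligned.

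The iterates have the form
\[
\bw_j=\bw_j(0)+a_j\sum_ic_{ij}y_i\bx_i~.
\]
The coefficients $c_{ij}$ start at $0$ and never decrease, whichever value in $[0,1]$ is used as the derivative of the ReLU at $0$. In a step where $\inner{\bw_j,\bx_i}>0$, the coefficient $c_{ij}$ grows by $\frac\eta n(1+e^{y_iN(\bx_i)})^{-1}$. Let $C_y=\sum_{j:a_j=y}\sum_ic_{ij}$.

Let $(\bx,y)$ satisfy Eq.~\ref{eq:aligned}. If $a_j=y$ then $\inner{\bw_j,\bx}\ge\frac\gamma2\sum_ic_{ij}-\norm{\bw_j(0)}$, and if $a_j=-y$ then $\inner{\bw_j,\bx}\le\norm{\bw_j(0)}$. Hence $yN(\bx)\ge\frac\gamma2C_y-B$. So it suffices that $C_y>K:=2B/\gamma$ for both labels.

Fix $y$, and take $i,j$ with $y_i=a_j=y$ and $\inner{\bw_j(0),\bx_i}>0$. By regularity, at all times
\[
\inner{\bw_j,\bx_i}=\inner{\bw_j(0),\bx_i}+\sum_lc_{lj}y_iy_l\inner{\bx_l,\bx_i}>0~.
\]
Also, $y_iN(\bx_i)\le\sum_{j':a_{j'}=y}\norm{\bw_{j'}}\le B+C_y$. Thus, as long as $C_y\le K$, each step increases $C_y$ by at least $\frac\eta n(1+e^{B+K})^{-1}$. We can therefore take $T_0$ to be the least integer larger than $Kn(1+e^{B+K})/\eta$. This expression tends to $0$ as $\sigma\to0$.

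The same proof applies to minibatch SGD that visits every example in each epoch, with $T$ counting epochs.

\subsection{Proof of part (2)}

Write $N(\bx)=F(W_1\bx,\vartheta)$, where $\vartheta=(W_2,\ldots,W_L)$. The function $F$ is continuously differentiable, and $F(\zero,\vartheta)=0$ for all $\vartheta$. Write the initialization as $(\sigma W,\vartheta_0)$, where $W$ has standard Gaussian entries, and fix $W$ and $\vartheta_0$. The gradient of $F(\cdot,\vartheta_0)$ at $\zero$ is $\bv=\phi'(0)^{L-1}(W_L(0)\cdots W_2(0))^\top$, which is almost surely nonzero.

Let $H=\eta T$ and $\bar\bx=\frac1n\sum_iy_i\bx_i$. The following estimates hold as $H\to0$, uniformly over $S$, $T$, $\sigma\le H^2$ and unit vectors $\bx$. The gradient of the loss is bounded near $(0,\vartheta_0)$, so all $T$ iterates are within $O(H)$ of this point. By continuity, the gradient with respect to $W_1$ at each iterate is $-\frac12\bv\bar\bx^\top+o(1)$. Hence, after $T$ steps,
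\[
W_1=\tfrac H2\bv\bar\bx^\top+o(H)~,\qquad N(\bx)=F(W_1\bx,\vartheta)-F(\zero,\vartheta)=\tfrac H2\norm{\bv}^2\inner{\bar\bx,\bx}+o(H)~.
\]
Eq.~\ref{eq:aligned} implies $y\inner{\bar\bx,\bx}\ge\gamma/2$. Thus, the output is aligned whenever $H$ is below an almost surely positive threshold that depends only on $(W,\vartheta_0)$. Choose $H_0$ so that this threshold exceeds $H_0$ with probability at least $1-\delta$.

\section{Proof of Lemma~\ref{lem:patterns}}
\label{app:patterns}

\subsection{A single slice}

Let $k\ge3$ and $b\in(-1,1)$. For a bounded Borel function $F$ on $\sph^{k-1}$, let $\ct_bF(\bu)$ be the average of $F$ over the slice $\{\bx\in\sph^{k-1}:\inner{\bx,\bu}=b\}$. This Markov operator preserves $\nu$, so it is a contraction on $L^2(\nu)$. We use two classical facts about a spherical harmonic $Y$ of degree $j$.
\begin{itemize}
\item By the Funk--Hecke formula and the Laplace integral representation \citep[Chapter~2]{atkinson2012}, $\ct_bY=\lambda_jY$, where $\lambda_j=\E(b+\mathrm{i}\sqrt{1-b^2}\,X)^j$ and $X$ is a coordinate of a uniform point on $\sph^{k-2}$.
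\item By hypercontractivity \citep{beckner1992}, $\norm{Y}_q\le(q-1)^{j/2}\norm{Y}_2$ for all $q\ge2$.
\end{itemize}

\begin{lemma}
\label{lem:slice}
Let $\tau=|b|+(k-1)^{-1/2}$, and let $J$ be a positive integer with $\tau J\le1/20$. If $A\subseteq\sph^{k-1}$ is a Borel set with $\nu(A)\ge e^{-J}$, then the set
\[
B=\{\bu:\ct_b1_A(\bu)<(1-18\tau J)\,\nu(A)\}
\]
has measure less than $e^{-J}$.
\end{lemma}
\begin{proof}
Suppose that $\nu(B)\ge e^{-J}$. Let $F=1_A/\nu(A)$ and $G=1_B/\nu(B)$, and let $F_j,G_j$ be their components of degree $j$. Then $F_0=G_0=1$, and by the definition of $B$,
\begin{equation}
\label{eq:expansion}
1+\sum_{j\ge1}\lambda_j\inner{F_j,G_j}=\inner{\ct_bF,G}<1-18\tau J~.
\end{equation}

We first bound the eigenvalues. A standard Gaussian has the law of $RX$, where $R$ is independent of $X$ and $\E R^2=k-1$. For $j\ge2$, its $L^j$ norm is at most $\sqrt j$ and $\norm{R}_j\ge\sqrt{k-1}$. Thus $\norm{X}_j\le\sqrt{j/(k-1)}$. This also holds for $j=1$, since $\norm{X}_2=(k-1)^{-1/2}$. It follows that
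\[
|\lambda_j|\le\E\big|b+\mathrm{i}\sqrt{1-b^2}\,X\big|^j\le(|b|+\norm{X}_j)^j\le(\tau\sqrt j)^j~.
\]
The modulus inside the expectation is at most $1$, so for $j>J$ we also have $|\lambda_j|\le(\tau\sqrt J)^J$.

Next, let $1\le j\le J$ and $q=1+J/j\ge2$. By H\"older's inequality and hypercontractivity,
\[
\norm{F_j}_2^2=\inner{F,F_j}\le\nu(A)^{-1/q}\norm{F_j}_q\le e^j(J/j)^{j/2}\norm{F_j}_2~.
\]
The same bound holds for $G_j$, so $|\lambda_j\inner{F_j,G_j}|\le(e^2\tau J)^j$. For the remaining degrees, $\sum_{j>J}|\inner{F_j,G_j}|\le\norm{F}_2\norm{G}_2\le e^J$. Since $e^2\tau J\le\frac12$, we obtain
\[
\sum_{j\ge1}|\lambda_j\inner{F_j,G_j}|\le2e^2\tau J+(e\tau\sqrt J)^J\le(2e^2+e)\tau J<18\tau J~,
\]
which contradicts Eq.~\ref{eq:expansion}.
\end{proof}

\subsection{Revealing the points one at a time}

Let $\ell=\log(1/\alpha)\ge\log2$, $J=\lceil2\ell+\log(2n)\rceil$ and $\beta=72tJ$. The assumptions of Lemma~\ref{lem:patterns} give $n\le\sqrt d/1000$ and $tJ\le5\cdot10^{-4}$. Since $J\le7\ell\log(2n)$, they also give $ntJ\le7\cdot10^{-4}\ell$. Therefore,
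\begin{equation}
\label{eq:parameters}
\beta\le\tfrac12~,\qquad(1-\beta)^n\ge e^{-2\beta n}\ge\alpha~,\qquad ne^{-J}\le\alpha^2/2~.
\end{equation}

Let $\cf_s$ be the $\sigma$-field generated by $U\bx_1,\ldots,U\bx_s$. For $i>s$, put $a_i^s=\Pr[U\bx_i\in A_i\mid\cf_s]$. Define the events
\[
H_s=\left\{U\bx_i\in A_i\text{ for all }i\le s,\ \text{ and }\ a_i^s\ge\alpha(1-\beta)^s\text{ for all }i>s\right\}\in\cf_s~.
\]
The event $H_0$ always holds, and $H_n$ is the event in the lemma. It suffices to show that $\Pr[H_s\mid\cf_{s-1}]\ge\alpha^3$ on $H_{s-1}$, for every $1\le s\le n$.

Let $\Pi$ be the orthogonal projection onto the span of $\bx_1,\ldots,\bx_{s-1}$, and let $V$ be its kernel. The Gram matrix of these vectors has smallest eigenvalue at least $1-nt$. Hence $V$ has dimension $k=d-s+1$, and for $i\ge s$ we have $\norm{\Pi\bx_i}^2\le nt^2/(1-nt)\le t/4$. Write $\bx_i=\Pi\bx_i+r_i\tilde\bx_i$, where $r_i>0$ and $\tilde\bx_i$ is a unit vector in $V$. For $i>s$, the number $b_i=\inner{\tilde\bx_i,\tilde\bx_s}$ satisfies
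\[
|b_i|\le\frac{t+t/4}{1-t/4}\le2t~,\qquad\text{and so}\qquad\tau_i:=|b_i|+(k-1)^{-1/2}\le4t~.
\]

Condition on $\cf_{s-1}$. The vectors $U\Pi\bx_i$ and the subspace $UV$ are now fixed, and $U$ acts on $V$ as a uniformly random linear isometry onto $UV$. Identify the unit sphere of $UV$ with $\sph^{k-1}$, and for $i\ge s$ let
\[
\tilde A_i=\{\bu\in\sph^{k-1}:U\Pi\bx_i+r_i\bu\in A_i\}~.
\]
Each $U\tilde\bx_i$ is uniform on this sphere, so $\nu(\tilde A_i)=a_i^{s-1}$. Revealing $U\bx_s$ is the same as revealing $\bu=U\tilde\bx_s$. Given $\bu$, the vector $U\tilde\bx_i$ is uniform among the unit vectors whose inner product with $\bu$ is $b_i$. Thus $a_i^s=\ct_{b_i}1_{\tilde A_i}(\bu)$ for $i>s$.

On $H_{s-1}$, Eq.~\ref{eq:parameters} gives $a_i^{s-1}\ge\alpha^2\ge e^{-J}$ for all $i\ge s$. Also, $\tau_iJ\le1/20$ and $18\tau_iJ\le\beta$. By Lemma~\ref{lem:slice}, for each $i>s$ the inequality $a_i^s\ge(1-\beta)a_i^{s-1}$ fails with conditional probability less than $e^{-J}$. We conclude that on $H_{s-1}$,
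\[
\Pr[H_s\mid\cf_{s-1}]\ge a_s^{s-1}-ne^{-J}\ge\alpha^2/2\ge\alpha^3~.
\]

\section{Remaining proofs for Section~\ref{sec:main}}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:center}}

The difference between the two errors is at most the total variation distance between $\cd_\bmu^{n+1}$ and $\cd_{\bmu'}^{n+1}$. Before normalization, the Kullback--Leibler divergence between these laws is $\frac{n+1}2\norm{\bmu-\bmu'}^2$. By Pinsker's inequality, the difference is at most $\frac12\sqrt{n+1}\norm{\bmu-\bmu'}$. Moreover,
\[
\E\norm{\bmu-\bmu'}\le\frac{\E\big|\norm{\bmu}^2-\gamma d\big|}{\sqrt{\gamma d}}\le\frac{\gamma\sqrt{2d}}{\sqrt{\gamma d}}=\sqrt{2\gamma}~.
\]
Since $n+1\le2n$, part (1) follows.

For part (2), note that given $\bmu$, the vectors $y_i\bz_i$ are independent $\cn(\bmu,I_d)$ variables, independent of the labels. Let $\bs=\sum_iy_i\bz_i$, whose marginal law is $\cn(\zero,n(1+n\gamma)I_d)$. By Gaussian conjugacy,
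\[
\bmu\mid Z\ \sim\ \cn\left(\frac{\gamma\bs}{1+n\gamma},\ \frac{\gamma}{1+n\gamma}I_d\right)~.
\]
Put $\zeta=\sqrt{1+\gamma/(1+n\gamma)}$ and $\bmm=\gamma\bs/(\zeta(1+n\gamma))$. Then $\bmm\sim\cn(\zero,\kappa^2I_d)$ with $\kappa^2=n\gamma^2/(\zeta^2(1+n\gamma))\le n\gamma^2$. Given $Z$, the label $y$ of a fresh example is uniform, and given also $y$ we have $\bz/\zeta\sim\cn(y\bmm,I_d)$. Normalization removes the factor $\zeta$. Hence the probability of an error is $\frac12(1-p_A(\bmm))+\frac12p_A(-\bmm)$.

\subsection{Proof of Lemma~\ref{lem:conditioning}}

We may assume that $r>0$. The function $p=p_A$ is smooth and takes values in $(0,1)$. Let $\varphi=\sqrt{2\log(1/p)}$. We first show that $\varphi$ is $1$-Lipschitz. Fix $\bw\in\reals^d$, and let $Q$ be the event that $(\bw+\bxi)/\norm{\bw+\bxi}\in A$. Differentiating the Gaussian density gives $\nabla\log p(\bw)=\E[\bxi\mid Q]=:\bu$. By Jensen's inequality,
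\[
e^{\norm{\bu}^2}\le\E\big[e^{\inner{\bu,\bxi}}\mid Q\big]\le e^{\norm{\bu}^2/2}/p(\bw)~.
\]
So $\norm{\bu}\le\varphi(\bw)$, and $\norm{\nabla\varphi(\bw)}=\norm{\bu}/\varphi(\bw)\le1$.

Let $\varphi_0$ be a median of $\varphi(\bv)$, and let $\ell=\log(1/\alpha)$. L\'evy's inequality \citep{ledoux2001} states that $\Pr[|\varphi(\bv)-\varphi_0|\ge u]\le2e^{-cdu^2/r^2}$ for all $u>0$. Consequently,
\begin{equation}
\label{eq:levy}
\E\big[|\varphi(\bv)-\varphi_0|\mid E\big]\le\int_0^\infty\min\left\{1,\,2e^{K\ell-cdu^2/r^2}\right\}du\le Cr\sqrt{K\ell/d}~.
\end{equation}

The law of $\bv+\bxi$ is rotation invariant, so $\E p(\bv)=\alpha$. Since $p(\bv)\ge e^{-\varphi_0^2/2}$ with probability at least $\frac12$, we get $\ell\le\varphi_0^2/2+\log2$, and hence $\sqrt\ell\le1+\varphi_0$. Next, for all $u\ge0$,
\begin{equation}
\label{eq:slope}
\big|e^{-u^2/2}-e^{-\varphi_0^2/2}\big|\le\frac{C\,|u-\varphi_0|}{1+\varphi_0}~.
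\end{equation}
Indeed, for $\varphi_0\le1$ this holds because $u\mapsto e^{-u^2/2}$ is $1$-Lipschitz. For $\varphi_0>1$ and $u<\varphi_0/2$, it holds because the left side is at most $1$. For $\varphi_0>1$ and $u\ge\varphi_0/2$, it holds because the derivative of $e^{-u^2/2}$ is at most $C/\varphi_0$ in absolute value on $[\varphi_0/2,\infty)$.

Combining Eq.~\ref{eq:levy}, Eq.~\ref{eq:slope} and $\sqrt\ell\le1+\varphi_0$ gives
\[
\E\big[|p(\bv)-e^{-\varphi_0^2/2}|\mid E\big]\le Cr\sqrt{K/d}~.
\]
The vector $-\bv$ has the same law as $\bv$, so it obeys the same bound with the same $\varphi_0$. The lemma follows from the triangle inequality.

\subsection{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

Let $\bu=\bmu/\norm{\bmu}$. Each $y_i\inner{\bu,\bz_i}$ has law $\cn(\sqrt{\gamma d},1)$, and $\norm{\bz_i}\le1.1\sqrt d$ except with probability $e^{-cd}$. Hence, except with probability $ne^{-c\gamma d}\le1/n$, all training examples satisfy $y_i\inner{\bu,\bx_i}\ge\sqrt\gamma/2$. Fix such a sample.

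Let $b=\sqrt{2\log(4n)}$, and let $\bw_\perp$ be the component of $\bw$ orthogonal to $\bu$. With probability at least $\frac12$, we have $|\inner{\bw_\perp,\bx_i}|<b$ for all $i$. Independently, $\inner{\bw,\bu}\ge2b/\sqrt\gamma$ with probability at least $e^{-Cb^2/\gamma}$. When both events occur, the classifier fits $S$. So the prior fits $S$ with probability at least $e^{-\Lambda}$, where $\Lambda=C\log(2n)/\gamma$.

A fixed classifier with test error above $\epsilon$ fits a random sample with probability at most $e^{-\epsilon n}$. By Fubini's theorem, the expected prior mass of the classifiers that fit $S$ and have error above $\epsilon$ is at most $e^{-\epsilon n}$. Therefore,
\[
\err_n(P,\cd_\bmu)\le\epsilon+\frac1n+e^{\Lambda-\epsilon n}~,
\]
and we conclude by taking $\epsilon=(\Lambda+\log n)/n$.

\end{document}
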